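\documentclass[12pt, a4paper]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsthm, amsmath, amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\lo}{\underline{v}}
\newcommand{\hi}{\overline{v}}

\title{A Note on the Limits of Price Discrimination\\ without Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note studies third-degree price discrimination when consumers with the same valuation must be placed in the same segment and each segment is charged a deterministic price. For any atomless distribution of valuations on a bounded interval, we show that such partitions attain every point of the surplus triangle of Bergemann, Brooks, and Morris (2015) if and only if the set of optimal uniform prices has Lebesgue measure zero. Otherwise, they attain all points at which profit exceeds the uniform monopoly profit, but on the remaining edge only the outcomes of uniform pricing. For the same distributions and with deterministic prices, we then determine the exact set of equilibrium payoffs in the monopoly disclosure game of Ali, Kleiner, and Zhang (2026), who characterized its closure. The consumer-optimal point is an equilibrium outcome if and only if the optimal uniform prices have measure zero or include the lowest valuation in the support.
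\end{abstract}

\section{Introduction}
Bergemann, Brooks, and Morris (2015) show that the consumer--producer surplus pairs generated by segmenting a monopolist's market form a triangle. Their construction randomizes twice: consumers with the same valuation are scattered across segments, and the monopolist may draw a segment's price at random. Kuwahara (2026) examines the second randomization. With finitely many valuations, he proves that distinct segments with deterministic prices still fill the triangle, unless every valuation is an optimal uniform price. In his segmentations identical markets are charged identical prices, but identical consumers need not be.
\par

In this note, we ask what survives when both randomizations are removed, so that the segments partition the set of valuations. With finitely many valuations there are only finitely many such outcomes, so we consider atomless distributions on a bounded interval. After two examples (Section \ref{sec: examples}), we prove that partitions attain the whole triangle if and only if the set of optimal uniform prices has measure zero, and we identify the attainable set in the remaining case (Section \ref{sec: triangle}). We then use these partitions to find the exact equilibrium payoff set of the game in which consumers disclose hard evidence about their valuations before the monopolist names a price (Section \ref{sec: disclosure}).
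\par

The closest earlier results are those of Ali, Kleiner, and Zhang (2026). In a general model with a positive density, they show that finite partitions, and hence disclosure equilibria, \emph{approximate} every payoff pair achievable by information design. For monopoly pricing, we determine which pairs are attained exactly. In a study of privacy-preserving disclosure, Kuwahara and Mikami (2026, Lemma 2) construct a signal with zero consumer surplus and minimal profit when the optimal uniform price is unique. Like our Lemma \ref{lem: zero}, it prices each segment at an atom at its highest valuation, and we claim no priority for that corner in that case.\footnote{We have had access only to an excerpt of that paper. It may overlap further with the ``if'' part of Theorem \ref{thm: partition} when the optimal uniform price is unique.} Purification in the tradition of Dvoretzky, Wald, and Wolfowitz (1951) preserves finitely many integrals, whereas optimal pricing imposes a continuum of constraints on each segment. Zeng (2023) gives conditions under which persuasion can be derandomized; our Example 2 shows that an atomless prior is not enough in the present setting.

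\section{Model}\label{sec: model}
The setting is the continuum version of the model of Bergemann, Brooks, and Morris (2015). There is a unit mass of consumers with unit demand, and production is costless. Valuations lie in $V \triangleq [\lo, \hi]$, where $0 \leq \lo < \hi < \infty$. A \emph{market} is a Borel probability measure $x$ on $V$, and the revenue from price $q \geq 0$ is
\[
R_x(q) \triangleq q \, x([q, \infty)).
\]
A price is \emph{optimal} for $x$ if it maximizes $R_x$. The function $R_x$ is left-continuous and upper semicontinuous, and the optimal prices form a nonempty closed set.
\par

Throughout, the \emph{aggregate market} $x^*$ is atomless. It need not have a density or full support. Let $P$ be its set of optimal prices, and let
\[
\pi^* \triangleq \max_q R_{x^*}(q), \qquad w^* \triangleq \int v \, dx^*(v), \qquad U(p) \triangleq \int (v - p)^+ \, dx^*(v).
\]
Thus $U(p)$ is consumer surplus under the uniform price $p$. On $P$, the measure $x^*$ has density $\pi^*/v^2$ (Lemma \ref{lem: agree}). Hence $x^*(P) = 0$ if and only if $P$ has Lebesgue measure zero.
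\par

A \emph{segmentation} attaches to a valuation $v \sim x^*$ a possibly random label $s$ in a standard Borel space. Let $x^s$ be the conditional distribution of $v$ given $s$. A Borel \emph{pricing rule} $\tau$ is \emph{optimal} if $\tau(s)$ is almost surely optimal for $x^s$. Random prices can be accommodated by making the price part of the label. Consumer surplus and producer surplus are
\[
u = \mathbb{E}\left[(v - \tau(s))^+\right], \qquad \pi = \mathbb{E}\left[\tau(s) \mathbf{1}\{v \geq \tau(s)\}\right].
\]

If the label is a Borel function of $v$, then so is the price $\phi(v) = \tau(s(v))$. Integrating the optimality condition over the labels with price in a set $J$ gives
\begin{equation}\label{eq: obedience}
\int_{\phi^{-1}(J)} \phi(v) \mathbf{1}\{v \geq \phi(v)\} \, dx^*(v) \geq q \, x^*\left(\phi^{-1}(J) \cap [q, \infty)\right) \quad \text{for all Borel } J \text{ and all } q \geq 0.
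\end{equation}
Conversely, suppose that a Borel function $\phi : V \to \mathbb{R}_+$ satisfies \eqref{eq: obedience}. Taking rational $q$ and using left-continuity, we see that almost every price $p$ is optimal for the conditional distribution of $v$ given $\phi(v) = p$. We therefore call such a function a \emph{partitional segmentation}. Its segments are the sets $\phi^{-1}(p)$. They need not be intervals, and there may be uncountably many of them.

\section{Two Examples}\label{sec: examples}
If producer surplus equals $\pi^*$, then the prices in $P$ must remain optimal in almost every segment. A segment charged any other price must therefore leave the monopolist exactly indifferent. The first example shows how a set of valuations can do this.\\[1em]
\textbf{Example 1:}
Let $x^*$ be uniform on $[0,1]$, so that $P = \{\frac12\}$, $\pi^* = \frac14$, and $w^* = \frac12$. Cover $(\frac14, 1)$, apart from countably many points, by disjoint intervals $(a,b)$ so short that $b(1-a) < \frac14$. These intervals accumulate at $\frac12$. Let $C$ consist of the lowest ninth of each of them, together with $(\frac16, \frac14)$. A price $q \in [\frac16, \frac14]$ earns
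\[
q\left(\tfrac13 - q\right) \leq \tfrac{1}{36}
\]
from $C$, with equality at $q = \frac16$. A price in one of the intervals $(a,b)$ earns at most $b(1-a)/9 < \frac1{36}$. Any other price $q \in (\frac14, 1]$ earns $q(1-q)/9 \leq \frac{1}{36}$, with equality at $q = \frac12$. The monopolist is thus willing to serve all of $C$ at price $\frac16$, and gains nothing over the uniform price by doing so. Lemma \ref{lem: efficient} continues this procedure until the market is exhausted, which yields consumer surplus $\frac14$. By comparison, partitions into intervals yield at most $\frac16$ (Ali, Lewis, and Vasserman, 2023).\\\par

The intervals in Example 1 exist because almost every price is strictly suboptimal in the aggregate market. Without this slack, even a continuous and positive density does not suffice.\\[1em]
\textbf{Example 2:}
Let $V = [0,4]$ and
\[
x^*([q, 4]) =
\begin{cases}
1 - q/2 & \text{if } 0 \leq q \leq 1, \\
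1/(2q) & \text{if } 1 \leq q \leq 2, \\
(4-q)/8 & \text{if } 2 \leq q \leq 4.
\end{cases}
\]
Then $P = [1,2]$, $\pi^* = \frac12$, and $w^* - \pi^* = \frac12 + \frac12 \ln 2$. If producer surplus is $\pi^*$, almost every segment has constant revenue on $[1,2]$, and so has a density proportional to $1/v^2$ throughout $(1,2)$. No two such segments can occupy disjoint sets of valuations. A partitional segmentation with producer surplus $\pi^*$ therefore charges a single price, and its consumer surplus lies in
\[
[U(2), U(1)] = \left[\tfrac14, \tfrac14 + \tfrac12 \ln 2\right].
\]
In particular, it is neither $0$ nor $w^* - \pi^*$.

\section{Surplus Triangle}\label{sec: triangle}
Write $T \triangleq \{(u, \pi) : u \geq 0,\ \pi \geq \pi^*,\ u + \pi \leq w^*\}$. Our benchmark is the following.
\begin{thm}[Bergemann, Brooks, and Morris, 2015]\label{thm: bbm}
The set of surplus pairs generated by segmentations with optimal pricing rules is $T$.
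\end{thm}
We use only the elementary half of this theorem, that every such pair lies in $T$. Example 2 shows that the other half can fail for partitions. When does it hold? The answer depends only on the size of $P$.
\begin{thm}\label{thm: partition}
Let $x^*$ be atomless on $V$. Every point of $T$ is attained by a partitional segmentation if and only if $P$ has Lebesgue measure zero.
\end{thm}
The condition holds whenever the optimal uniform prices are finite or countable in number. When it fails, the loss is confined to one edge of the triangle.
\begin{prop}\label{prop: exceptional}
Let $x^*$ be atomless on $V$, and let $P$ have positive Lebesgue measure. A pair $(u, \pi) \in T$ is attained by a partitional segmentation if and only if either:
\begin{enumerate}
    \item $\pi > \pi^*$, or
    \item $\pi = \pi^*$ and $u = U(p)$ for some $p \in P$.
\end{enumerate}
\end{prop}
These statements parallel Theorem 2 and Proposition 1 of Kuwahara (2026), but the threshold is different. His direct segmentations fail only if every valuation is an optimal uniform price, whereas partitions fail as soon as a positive mass of valuations are.
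\par

When $P$ has measure zero, our partition for the consumer-optimal point $(w^* - \pi^*, \pi^*)$ has countably many segments. Points with $u = 0$ always require uncountably many, because a segment of positive mass contains a positive mass of buyers, almost all of whom pay less than their valuation. All proofs are in the appendix.

\section{Voluntary Disclosure}\label{sec: disclosure}
We now turn to the monopoly version of the game of Ali, Kleiner, and Zhang (2026). A \emph{message} is a nonempty closed set $M \subset V$, and the set of messages carries the Hausdorff metric. A consumer with valuation $v$ sends, possibly at random, a message containing $v$. The monopolist then forms a belief $x^M$ concentrated on $M$ and charges a deterministic price $\tau(M)$. Strategies and beliefs are Borel. They form an \emph{equilibrium} if:
\begin{enumerate}
    \item[(a)] every $v \in V$ puts probability one on messages that maximize $(v - \tau(M))^+$ subject to $v \in M$;
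    \item[(b)] $\tau(M)$ is optimal for $x^M$, for every $M$;
    \item[(c)] $x^M$ is a version of the conditional distribution of $v$ given $M$.
\end{enumerate}
An equilibrium is \emph{pure} if no consumer randomizes. Every equilibrium defines a segmentation with an optimal pricing rule, so its surplus pair lies in $T$.
\begin{thm}[Theorem 1 of Ali, Kleiner, and Zhang, 2026, for monopoly pricing]
If $x^*$ has a strictly positive density on $V$, the equilibrium surplus pairs are dense in $T$.
\end{thm}
The next theorem identifies the equilibrium set itself.
\begin{thm}\label{thm: disclosure}
Let $x^*$ be atomless on $V$.
\begin{enumerate}
    \item The surplus pairs of pure equilibria are exactly those of partitional segmentations. In particular, if $P$ has Lebesgue measure zero, every point of $T$ arises in a pure equilibrium.
    \item Let $P$ have positive Lebesgue measure, and let $\hat p$ be the largest point in the support of the restriction of $x^*$ to $P$. A pair $(u, \pi) \in T$ arises in an equilibrium if and only if either $\pi > \pi^*$, or $\pi = \pi^*$ and
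    \[
    u \in [0, U(\hat p)] \cup \{U(p) : p \in P\}.
    \]
\end{enumerate}
Consequently, $(w^* - \pi^*, \pi^*)$ arises in an equilibrium if and only if $P$ has Lebesgue measure zero or $\min \operatorname{supp} x^* \in P$.
\end{thm}
Randomization by consumers thus restores only the low-surplus end of the missing edge. In Example 2, the equilibrium values of $u$ at $\pi = \pi^*$ form the interval $[0, \frac14 + \frac12 \ln 2]$. Consumer surplus can come arbitrarily close to $\frac12 + \frac12 \ln 2$ in equilibria with $\pi > \pi^*$, but no equilibrium is best for consumers.

\appendix
\section{Proofs}
In this appendix, ``null'' refers to $x^*$, and ``open'' means open in $\mathbb{R}$. For a Borel set $A \subset V$, let
\[
D_A(q) \triangleq x^*(A \cap [q, \infty)), \quad R_A(q) \triangleq q D_A(q), \quad \Pi(A) \triangleq \max_{q \geq 0} R_A(q), \quad W(A) \triangleq \int_A v \, dx^*(v),
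\]
and let $P(A)$ be the set of maximizers of $R_A$. The function $D_A$ is continuous, and $\Pi(A) > 0$ unless $A$ is null. For $A' \subset A$ we have $0 \leq \Pi(A) - \Pi(A') \leq \hi \, x^*(A \setminus A')$.
\par

A \emph{partitional segmentation of $A$} is a Borel function $\phi : A \to V$ satisfying \eqref{eq: obedience}. One example is $\phi(v) = v$. Both sides of \eqref{eq: obedience} are additive over disjoint domains. Hence partitional segmentations of countably many disjoint sets combine into one of their union, and the surpluses add. On leftover null sets we put $\phi(v) = v$.

\subsection{Proof of Proposition \ref{prop: exceptional}}
Lemmas \ref{lem: agree} and \ref{lem: independent} give the obstruction. Lemmas \ref{lem: copy}--\ref{lem: construction} give the construction, in a form that also serves Theorems \ref{thm: partition} and \ref{thm: disclosure}.

\begin{lem}\label{lem: agree}
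There is a set $P' \subset P$, with $P \setminus P'$ countable, such that any two finite measures $y$ and $z$ satisfying $y([q, \infty)) = z([q, \infty))$ for all $q \in P$ agree on the Borel subsets of $P'$. In particular, $x^*$ has density $\pi^*/v^2$ on $P$.
\end{lem}
\begin{proof}
The set $P$ is a compact subset of $(0, \hi)$. Obtain $P'$ by deleting $\max P$ and the left endpoints of the bounded components of $\mathbb{R} \setminus P$. For $q \in P$, the half-line $[q, \infty)$ is the disjoint union of $P' \cap [q, \infty)$, the half-line $[\max P, \infty)$, and countably many intervals $[a,b)$ with $a, b \in P$. The two measures agree on the union and on every piece other than the first, so they agree on $P' \cap [q, \infty)$. These sets are closed under finite intersections, include $P'$, and generate its Borel sets. This proves the first claim. For the second, take $y = x^*$ and let $z$ have density $\pi^*/v^2$ on $[\min P, \infty)$.
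\end{proof}

\begin{lem}\label{lem: independent}
Suppose that a segmentation with an optimal pricing rule yields producer surplus $\pi^*$, and let $\lambda$ be the distribution of its label. There is a probability measure $\tilde\lambda$, equivalent to $\lambda$, such that
\[
\Pr(v \in E,\ s \in J) = x^*(E) \, \tilde\lambda(J)
\]
for all Borel sets $E \subset P$ and $J$. If moreover $x^*(P) > 0$ and the segmentation is partitional, then the price is almost surely constant.
\end{lem}
\begin{proof}
Let $r(s) \triangleq \max_q R_{x^s}(q)/\pi^*$, so that $\mathbb{E}[r(s)] = 1$. For each $q \in P$ we have $\mathbb{E}[R_{x^s}(q)] = \pi^*$, so $q$ is almost surely optimal for $x^s$. Apply this to a countable dense subset of $P$. Since sets of optimal prices are closed, almost surely all of $P$ is optimal for $x^s$, that is,
\[
x^s([q, \infty)) = r(s) \, x^*([q, \infty)) \quad \text{for all } q \in P.
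\]
By Lemma \ref{lem: agree}, $x^s$ and $r(s) x^*$ agree on $P'$. As $P \setminus P'$ is null, integration gives the stated identity with $d\tilde\lambda = r \, d\lambda$. We have $r(s) = 0$ only if $x^s$ is the point mass at $0$, which has probability zero because $x^*$ is atomless. Hence $\tilde\lambda$ is equivalent to $\lambda$.
\par

Now let $s = \phi(v)$, and fix $J$. The set $E = P \cap \phi^{-1}(J)$ has mass $x^*(P) \tilde\lambda(J)$, and so
\[
0 = \Pr(v \in E,\ s \notin J) = x^*(P) \, \tilde\lambda(J) \, (1 - \tilde\lambda(J)).
\]
If $x^*(P) > 0$, then $\tilde\lambda$ takes only the values $0$ and $1$. It is therefore a point mass, and so is $\lambda$.
\end{proof}

Call $A \subset V$ \emph{regular} if it is open, $x^*(A) > 0$, and $A \cap P(A)$ is null. A \emph{grid} for $A$ is a countable family of disjoint intervals $I = (a,b) \subset \mathbb{R}_+$ that covers $A$ up to a null set, with $x^*(A \cap I) > 0$ and
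\begin{equation}\label{eq: grid}
b \, D_A(a) < \Pi(A)
\end{equation}
for each $I$. A \emph{node} is a price lying in no interval of the grid. The endpoints of the intervals are nodes, and by \eqref{eq: grid} so is every element of $P(A)$. Given a grid, define the \emph{rank} of $v \in A \cap I$ by
\[
\rho(v) \triangleq \frac{x^*(A \cap (a,v))}{x^*(A \cap I)},
\]
and let $A[s,t] \triangleq \{v : s < \rho(v) < t\}$ for $0 \leq s \leq t \leq 1$.
\par

Ali, Kleiner, and Zhang (2026) also divide small cells among segments in their approximation argument. Letting the cells shrink near $P(A)$, as \eqref{eq: grid} requires, is what makes the division exact.

\begin{lem}\label{lem: copy}
Every regular set $A$ has a grid, and any one prescribed price can be made a node. For any grid and any $s < t$, the set $A[s,t]$ is regular, with
\[
x^*(A[s,t]) = (t-s) \, x^*(A), \qquad \Pi(A[s,t]) = (t-s) \, \Pi(A), \qquad P(A[s,t]) = P(A).
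\]
\end{lem}
\begin{proof}
By continuity, \eqref{eq: grid} holds for all sufficiently short intervals around any price outside $P(A)$. It also passes to subintervals. Among the dyadic intervals $(k2^{-n}, (k+1)2^{-n})$ with $k, n \geq 0$ that satisfy \eqref{eq: grid}, take the maximal ones. They are disjoint and cover all but countably many points of $V \setminus P(A)$. Split the interval containing the prescribed price, if there is one, and discard the intervals that meet $A$ in a null set. The result is a grid.
\par

On each $A \cap I$, the rank is continuous and uniformly distributed on $[0,1]$. Thus $A[s,t]$ is open and contains the fraction $t-s$ of the mass of each $A \cap I$. Every interval lies entirely on one side of a node $q$, so $R_{A[s,t]}(q) = (t-s) R_A(q)$ at nodes. For $q$ in a grid interval $(a,b)$,
\[
R_{A[s,t]}(q) \leq b \, D_{A[s,t]}(a) = (t-s) \, b \, D_A(a) < (t-s) \, \Pi(A).
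\]
Since $P(A)$ consists of nodes, all the claims follow.
\end{proof}

The next two lemmas follow the plan of Bergemann, Brooks, and Morris (2015): they repeatedly remove segments in which the lowest, or the highest, valuation ties with the uniform price. A \emph{pool} is a Borel set $C$ of positive mass, together with a price $p \in P(C)$ such that $C \subset [p, \infty)$. Charging $p$ on $C$ yields producer surplus $\Pi(C)$ and consumer surplus $W(C) - \Pi(C)$.

\begin{lem}\label{lem: efficient}
Every regular set $A$ contains countably many pools $C_n$ that cover it up to a null set and satisfy $\sum_n \Pi(C_n) = \Pi(A)$. Any two of these pools lie in disjoint open sets.
\end{lem}
\begin{proof}
We first describe one round of the construction. Let
\[
r \triangleq \Pi(A)/x^*(A), \qquad B \triangleq A \cap (0, r), \qquad H \triangleq A \cap (r, \infty).
\]
If $B$ is null, then $H$ is a pool with price $r$, and we stop. Suppose that $x^*(B) > 0$. Prices below $r$ earn less than $\Pi(A)$ from any subset of $A$, and $R_H = R_A$ on $[r, \infty)$. Hence $H$ is regular, with $\Pi(H) = \Pi(A)$ and $P(H) = P(A)$. Define
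\[
g(q) \triangleq \frac{q}{\Pi(A) - q \, x^*(H)} \quad \text{for } q \in [0,r].
\]
The denominator is at least $r \, x^*(B) > 0$. So $g$ is continuous and strictly increasing, with $g(0) = 0$ and $g(r) = 1/x^*(B)$.
\par

We cut $B$ into pieces by a weighted version of the greedy procedure of Ali, Lewis, and Vasserman (2023). Put $c_0 = r$. As long as $A \cap (0, c_{j-1})$ is not null, let
\[
\theta_j \triangleq \max_{0 \leq q \leq c_{j-1}} g(q) \, x^*(A \cap (q, c_{j-1})) > 0,
\]
let $c_j \in (0, c_{j-1})$ be a maximizer, and let $B_j \triangleq A \cap (c_j, c_{j-1})$. Since $\theta_j = g(c_j) \, x^*(B_j) < x^*(B_j)/x^*(B)$, we have
\[
\Theta \triangleq \sum_j \theta_j < 1.
\]
The sets $B_j$ cover $B$ up to a null set. This is clear if the procedure ends. Otherwise $c_j$ decreases to some $c_\infty$, and $g(q) \, x^*(A \cap (q, c_\infty)) \leq \theta_j \to 0$ for every $q \in (0, c_\infty)$, so $A \cap (0, c_\infty)$ is null.
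\par

Fix a grid for $H$, put $t_0 = 0$ and $t_j = \theta_1 + \cdots + \theta_j$, and define
\[
C_j \triangleq B_j \cup H[t_{j-1}, t_j], \qquad A' \triangleq H[\Theta, 1].
\]
These are disjoint open sets covering $A$ up to a null set. For $q \geq r$, Lemma \ref{lem: copy} gives $R_{C_j}(q) \leq \theta_j \Pi(A)$. For $q \leq r$, the definition of $\theta_j$ gives $g(q) D_{B_j}(q) \leq \theta_j$, and therefore
\[
R_{C_j}(q) = q D_{B_j}(q) + q \, \theta_j \, x^*(H) \leq \theta_j \Pi(A),
\]
with equality at $q = c_j$. Thus $C_j$ is a pool with price $c_j$. By Lemma \ref{lem: copy}, the remainder $A' \subset (r, \infty)$ is regular, and
\[
\Pi(A) = \sum_j \Pi(C_j) + \Pi(A').
\]

Now repeat the round on $A'$, and so on. If the process stops, we are done. Otherwise it produces regular sets $A = A_0 \supset A_1 \supset \cdots$ with $A_{k+1} \subset (r_k, \infty)$, where $r_k = \Pi(A_k)/x^*(A_k)$. Let $A_\infty \triangleq \bigcap_k A_k$. Then $\Pi(A_k) \to \Pi(A_\infty)$, so the pools constructed so far have total profit $\Pi(A) - \Pi(A_\infty)$. If $A_\infty$ is null, they suffice. If not, then $r_k \to r_\infty \triangleq \Pi(A_\infty)/x^*(A_\infty)$ and $A_\infty \subset [r_\infty, \infty)$. Hence $A_\infty$ is itself a pool with price $r_\infty$, and we add it to the family.
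\par

All pools other than $A_\infty$ are disjoint open sets. A pool formed in the round applied to $A_k$ is disjoint from the open set $A_{k+1} \supset A_\infty$. This proves the last claim.
\end{proof}

\begin{lem}\label{lem: zero}
Every regular set $A$ has a partitional segmentation with producer surplus $\Pi(A)$ such that $\phi(v) \geq v$ for all $v \in A$.
\end{lem}
\begin{proof}
Again we begin with one round. Write $D = D_A$ and $\Pi = \Pi(A)$, and let $h$ be the smallest price with $D(h) = 0$. Every $q \in P(A)$ satisfies $q < h$ and $D(q) = \Pi/q > \Pi/h$. By continuity there is a price $c < h$ with $D(c) = \Pi/h$, and $c$ exceeds every element of $P(A)$. Let
\[
B \triangleq A \cap (c,h), \qquad \Theta \triangleq W(B)/\Pi.
\]
Since $h \, x^*(B) = \Pi$, we have $\Theta < 1$. Each $p \in B$ will be the price, and the only buyer, of one segment.
\par

Take a grid for $A$ in which $c$ is a node. For each grid interval $I$ below $c$ and each $p \in B$, define
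\[
k_I(p) \triangleq \frac{p}{\Pi} \, x^*\left(\{v \in A \cap I : D(v) > \Pi/p\}\right), \qquad t_I \triangleq \frac{1}{x^*(A \cap I)} \int_B k_I(p) \, dx^*(p).
\]
Then $t_I \leq \Theta < 1$, and the set $E_I \triangleq \{v \in A \cap I : \rho(v) < t_I\}$ has mass $\int_B k_I \, dx^*$. Because $x^*$ is atomless, matching quantiles gives a Borel map $\phi : E_I \to B$ that carries the restriction of $x^*$ to the measure $k_I(p) \, dx^*(p)$ on $B$. Put $\phi(p) = p$ for $p \in B$. This defines $\phi$ on $E \triangleq B \cup \bigcup_I E_I$, with $\phi(v) > v$ outside $B$.
\par

Let $q \leq c$ be a node and let $p \in B$. The inequality $D(v) > \Pi/p$ implies $v < c$, and $D$ is continuous. Hence
\[
1 + \sum_{I \subset (q,c)} k_I(p) = 1 + \frac{p}{\Pi} \left(D(q) - \frac{\Pi}{p}\right)^+ = \max\left\{1, \frac{p D(q)}{\Pi}\right\} \triangleq d_p(q).
\]
For every Borel set $J \subset B$, it follows that
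\begin{equation}\label{eq: demand}
x^*\left(\phi^{-1}(J) \cap [q, \infty)\right) = \int_J d_p(q) \, dx^*(p).
\end{equation}

We now check \eqref{eq: obedience} on $E$. It is enough to consider $J \subset B$, and the left side is then $\int_J p \, dx^*(p)$. There are three cases.
\begin{itemize}
    \item If $q \leq c$ is a node, use \eqref{eq: demand} and $q \, d_p(q) = \max\{q, \, p R_A(q)/\Pi\} \leq p$.
    \item If $q$ lies in a grid interval $(a,b)$ below $c$, the right side is at most $\int_J b \, d_p(a) \, dx^*(p)$. By \eqref{eq: grid}, $b \, d_p(a) = \max\{b, \, p \, b D(a)/\Pi\} \leq p$.
    \item If $q > c$, the right side is $q \, x^*(J \cap [q, \infty)) \leq \int_J p \, dx^*(p)$.
\end{itemize}
Thus $\phi$ is a partitional segmentation of $E$, with producer surplus $W(B) = \Theta \Pi$.
\par

Up to a null set, $A \setminus E$ is the open set
\[
A' \triangleq \bigcup_{I \subset (0,c)} \{v \in A \cap I : \rho(v) > t_I\}.
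\]
At a node $q \leq c$, equation \eqref{eq: demand} with $J = B$ gives
\[
D_{A'}(q) = D(q) - \int_B d_p(q) \, dx^*(p) \leq (1 - \Theta) D(q).
\]
Equality holds for $q \in P(A)$, since then $p D(q)/\Pi = p/q > 1$ for all $p \in B$. On a grid interval $(a,b)$ below $c$ we have $R_{A'} \leq (1 - \Theta) \, b D(a) < (1 - \Theta) \Pi$, and above $c$ we have $R_{A'} = 0$. Therefore $\Pi(A') = (1 - \Theta)\Pi > 0$ and $P(A') = P(A)$, so $A'$ is regular.
\par

Repeating the round gives regular sets $A = A_0 \supset A_1 \supset \cdots$, and round $k$ yields producer surplus $\Pi(A_k) - \Pi(A_{k+1})$. The sets $B_k$ of buyers in different rounds are disjoint, so $\Pi(A_k) \leq \hi \, x^*(B_k) \to 0$. Hence $\bigcap_k A_k$ is null, and the rounds together yield $\Pi(A)$.
\end{proof}

\begin{lem}\label{lem: truncate}
For every $\delta > 0$ there is a point $c \in (\lo, \hi)$ such that $(\lo, c)$ is regular and $W((c, \hi)) < \delta$.
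\end{lem}
\begin{proof}
For $\varepsilon \in (0,1)$, choose $c_\varepsilon$ with $D_V(c_\varepsilon) = \varepsilon$. Price $q$ earns $q (D_V(q) - \varepsilon)^+$ from $(\lo, c_\varepsilon)$. The set $P_\varepsilon$ of optimal prices for this interval is therefore the set of maximizers of $R_V(q) - \varepsilon q$. If $\varepsilon < \varepsilon'$, $q \in P_\varepsilon$, and $q' \in P_{\varepsilon'}$, adding the two optimality inequalities gives $(\varepsilon' - \varepsilon)(q - q') \geq 0$. The open intervals $(\min P_\varepsilon, \max P_\varepsilon)$ are thus pairwise disjoint, and $P_\varepsilon$ is a singleton for all but countably many $\varepsilon$. Take such an $\varepsilon$ with $\varepsilon \hi < \delta$.
\end{proof}

Call a partitional segmentation $\phi : V \to V$ \emph{separated} if there is a countable, possibly empty, family of disjoint pools $(C_n, p_n)$ with two properties. First, $\phi = p_n$ on $C_n$, and $\overline{C_n} \setminus C_n$ is null. Second, the restriction of $\phi$ to $Z \triangleq V \setminus \bigcup_n C_n$ is a partitional segmentation of $Z$ with $\phi(v) \geq v$.

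\begin{lem}\label{lem: construction}
Let $(u, \pi) \in T$, and suppose that $x^*(P) = 0$ or $\pi > \pi^*$. Then $(u, \pi)$ is attained by a separated partitional segmentation.
\end{lem}
\begin{proof}
If $x^*(P) = 0$, let $A = (\lo, \hi)$ and $S = \emptyset$. Otherwise, apply Lemma \ref{lem: truncate} with $\delta = \pi - \pi^*$, and let $A = (\lo, c)$ and $S = (c, \hi)$. In both cases $A$ is regular and $W(S) + \Pi(A) \leq \pi$.
\par

Fix a grid for $A$. Since valuations are bounded, $W(A[s,t])$ is continuous in $(s,t)$. The function
\[
f(s) \triangleq W(S) + W(A[0,s]) + (1-s) \, \Pi(A)
\]
satisfies $f(0) \leq \pi \leq w^* = f(1)$, so we can fix $s$ with $f(s) = \pi$. As $t$ runs from $s$ to $1$, the quantity
\[
W(A[s,t]) - (t-s) \, \Pi(A)
\]
moves continuously from $0$ to $w^* - \pi$. Fix $t$ at which it equals $u$.
\par

Put $\phi(v) = v$ on $S \cup A[0,s]$. Apply Lemma \ref{lem: efficient} to $A[s,t]$ and Lemma \ref{lem: zero} to $A[t,1]$, omitting either set if it is empty. By Lemma \ref{lem: copy}, producer surplus is $f(s) = \pi$. Only the pools generate consumer surplus, and their total is $u$. Finally, the closure of a pool $C_n$ misses the other pools and the open sets $S$, $A[0,s]$, and $A[t,1]$. Together with $C_n$, these sets cover $V$ up to a null set, so $\overline{C_n} \setminus C_n$ is null.
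\end{proof}

We can now prove Proposition \ref{prop: exceptional}. Lemma \ref{lem: construction} gives the pairs with $\pi > \pi^*$, and the constant function $\phi = p$ gives $(U(p), \pi^*)$ for $p \in P$. Conversely, $x^*(P) > 0$ by Lemma \ref{lem: agree}. By Lemma \ref{lem: independent}, a partitional segmentation with producer surplus $\pi^*$ then charges a single price $p$ almost surely, so $p \in P$ and $u = U(p)$. \qed

\subsection{Proof of Theorem \ref{thm: partition}}
If $P$ has Lebesgue measure zero, then $x^*(P) = 0$ by Lemma \ref{lem: agree}, and Lemma \ref{lem: construction} gives all of $T$. Suppose instead that $P$ has positive Lebesgue measure. Every $p \in P$ sells to a positive mass of consumers, and $x^*$ is atomless, so $U(p) > 0$. By Proposition \ref{prop: exceptional}, the point $(0, \pi^*)$ is not attained. \qed

\subsection{Proof of Theorem \ref{thm: disclosure}}
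The next lemma adapts Lemma 1 of Ali, Kleiner, and Zhang (2026), which supports finite partitions by skeptical beliefs. With infinitely many pools, a valuation may lie in infinitely many of their closures, none of which is cheapest. Such valuations form a null set, but condition (a) requires a best response for each of them, so we give them messages of their own.

\begin{lem}\label{lem: equilibrium}
For every separated partitional segmentation $\phi$, there is a pure equilibrium in which almost every $v$ is charged $\phi(v)$.
\end{lem}
\begin{proof}
Let $M_n \triangleq \overline{C_n}$ and $N \triangleq \bigcup_n (M_n \setminus C_n)$. The set $N$ is null, and the messages $M_n$ are distinct and uncountable. For $v \in N$, let $\iota(v) \triangleq \inf\{p_n : v \in M_n\} \in [\lo, v]$. Valuation $v$ sends
\[
\begin{cases}
M_n & \text{if } v \in C_n \setminus N, \\
[\lo, \phi(v)] & \text{if } v \in Z \setminus N, \\
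\{\iota(v), v\} & \text{if } v \in N.
\end{cases}
\]
A valuation in $C_n \setminus N$ belongs to no $M_k$ with $k \neq n$. A valuation in $Z \setminus N$ belongs to no $M_k$ at all, so its message differs from every $M_k$.
\par

After $M_n$, the monopolist believes $x^*(\cdot \mid C_n)$ and charges $p_n$. After $\{\iota(v), v\}$ with $v \in N$, he puts probability one on $\iota(v)$ and charges $\iota(v)$. This is well defined because $v$ is the largest element of the message.
\par

After any other message $M$, he charges $\max M$. To specify his belief, let $y^p$ be the conditional distribution of $v$ given $v \in Z$ and $\phi(v) = p$. Because $\phi$ is a partitional segmentation of $Z$ with $\phi(v) \geq v$, there is a Borel set $G$, containing $\phi(v)$ for almost every $v \in Z$, such that for $p \in G$ the measure $y^p$ is concentrated on $[\lo, p]$ and has $p$ as an optimal price. (If $Z$ is null, take $G = \emptyset$.) The belief is $y^p$ if $M = [\lo, p]$ with $p \in G$, and the point mass at $\max M$ otherwise.
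\par

Condition (b) holds by construction, and (c) holds because $N$ is null. For (a), note that a message containing $v$ can carry a price below $v$ only if it is some $M_n$, or if $v \in N$ and it is $\{\iota(v), v\}$. Whenever such a message exists, the prescribed message is the cheapest of them. Otherwise, every message available to $v$ gives zero surplus.
\end{proof}

\textbf{(Part 1)}
In a pure equilibrium the price is a function of $v$ that satisfies \eqref{eq: obedience}. Conversely, take a pair attained by a partitional segmentation. If $x^*(P) = 0$ or $\pi > \pi^*$, apply Lemmas \ref{lem: construction} and \ref{lem: equilibrium}. Otherwise, by Proposition \ref{prop: exceptional}, the pair is $(U(p), \pi^*)$ for some $p \in P$. It arises when everyone sends $V$ and is charged $p$, while any other message $M$ leads to the point belief at $\max M$ and the price $\max M$.
\par

\textbf{(Part 2, only if)}
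Take an equilibrium with $\pi = \pi^*$, and apply Lemma \ref{lem: independent} with the message as the label. It shows that almost every $v \in P$ uses the same mixed strategy $\tilde\lambda$, which is equivalent to the overall distribution $\lambda$ of messages. If $\tau \geq \hat p$ holds $\lambda$-almost surely, then $u \leq U(\hat p)$. Otherwise, $\tilde\lambda(\tau < q) > 0$ for some $q < \hat p$. Since $P \cap (q, \infty)$ has positive mass, some $v > q$ uses $\tilde\lambda$. By (a), $(v - \tau)^+$ is $\tilde\lambda$-almost surely constant, and this constant is positive. Hence $\tau$ equals a constant $p$ almost surely under $\tilde\lambda$, and thus under $\lambda$. Since $\pi = \pi^*$, we conclude that $p \in P$ and $u = U(p)$.
\par

\textbf{(Part 2, if)}
By Part 1, it remains to attain $(u, \pi^*)$ for $u \in [0, U(\hat p)]$. Since $P$ is closed, $\hat p \in P$. Let
\[
L \triangleq [\lo, \hat p], \qquad \alpha \triangleq D_V(\hat p) = \pi^*/\hat p, \qquad z \triangleq x^*(\cdot \mid v > \hat p).
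\]
Regard $z$ as an aggregate market on $[\hat p, \hi]$. Its uniform monopoly profit is $\hat p$ and its mean is $\hat p + U(\hat p)/\alpha$. Its set of optimal prices is $P \cap [\hat p, \hi]$, which is null. Lemmas \ref{lem: construction} and \ref{lem: equilibrium} therefore give a pure equilibrium for $z$ with surplus pair $(u/\alpha, \hat p)$ and all prices at least $\hat p$. Each of its beliefs $y$ satisfies $\max_q R_y(q) \geq R_y(\hat p) = \hat p$. As the average profit is $\hat p$, we have $\max_q R_y(q) = \hat p$ after almost every message, including every $M_n$.
\par

We extend this equilibrium to $V$. For valuations above $\hat p$, replace the message $M_n$ by $L \cup M_n$ and the message $[\hat p, \phi(v)]$ by $[\lo, \phi(v)]$, keeping their prices. Distinct messages remain distinct. Keep the messages $\{\iota(v), v\}$ with $v > \hat p$, along with their prices and beliefs. Let $\lambda$ be the resulting distribution of messages when $v \sim z$. Almost every one of these messages contains $L$, and we let every $v \in L$ randomize according to $\lambda$.
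\par

A message that formerly induced the belief $y$ now induces $y' = x^*|_L + \alpha y$, and
\[
R_{y'}(q) =
\begin{cases}
R_{x^*}(q) & \text{if } q \leq \hat p, \\
\alpha R_y(q) & \text{if } q \geq \hat p.
\end{cases}
\]
Whenever $\max_q R_y(q) = \hat p$, the old price earns $\alpha \hat p = \pi^*$ and remains optimal. Assign the belief $y'$ to these enlarged messages. Assign the price $\max M$ and the point belief at $\max M$ to every message $M$ that has no belief yet. Then (b) and (c) hold. A valuation above $\hat p$ has access to the same prices below itself as before, and a valuation in $L$ has access to none, so (a) holds. The surplus pair is $\alpha \cdot (u/\alpha, \hat p) = (u, \pi^*)$.
\par

\textbf{(Final claim)}
If $P$ has Lebesgue measure zero, Part 1 applies. Otherwise, by Part 2, the largest equilibrium consumer surplus at $\pi = \pi^*$ is
\[
U(\min P) = W([\min P, \hi]) - \pi^*.
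\]
This equals $w^* - \pi^*$ exactly when there is no mass below $\min P$. Since optimal prices lie in the support of $x^*$, that is the case if and only if $\min \operatorname{supp} x^* \in P$. \qed

\section*{References}
\begin{list}{}{\leftmargin=2em \itemindent=-2em}
\item Ali, S. N., Kleiner, A., \& Zhang, K. (2026). From design to disclosure. arXiv:2411.03608, version of November 18, 2026.
\item Ali, S. N., Lewis, G., \& Vasserman, S. (2023). Voluntary disclosure and personalized pricing. \emph{Review of Economic Studies}, 90(2), 538--571.
\item Bergemann, D., Brooks, B., \& Morris, S. (2015). The limits of price discrimination. \emph{American Economic Review}, 105(3), 921--957.
\item Dvoretzky, A., Wald, A., \& Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Annals of Mathematical Statistics}, 22(1), 1--21.
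\item Kuwahara, K. (2026). A note on `The limits of price discrimination' by Bergemann, Brooks, and Morris. arXiv:2601.07452.
\item Kuwahara, K., \& Mikami, S. (2026). Privacy-preserving disclosure and welfare. arXiv:2611.32072.
\item Zeng, Y. (2023). Derandomization of persuasion mechanisms. \emph{Journal of Economic Theory}, 212, 105690.
\end{list}

\end{document}
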